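# An asymptotically sharp lower bound on the global linear rate of augmented Lagrangian algorithms for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delbos and Gilbert proved that each iteration of the augmented Lagrangian algorithm multiplies the constraint norm of a convex quadratic problem by at most $L/r$. Here $r$ is the augmentation parameter and $L$ is the modulus of a dual error bound. We ask how much another multiplier update can gain. We allow any deterministic update that knows the constraint matrix only through the subproblems, keeps its multipliers bounded, and takes its parameters in a compact subinterval of $]0,r]$. For $r\ge100L$, no such update can guarantee a linear rate better than $cL/(r+25L)$, where $c\approx0.825$ is defined by a scalar differential equation. The hard instances are linear programs, and three variables suffice if the update ignores the slacks of inactive constraints. The constant $c$ is exact: for $r>L$, a longer multiplier step gives the factor $cL/r$ at every iteration.

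**Key-words:** augmented Lagrangian – convex quadratic optimization – error bound – lower complexity bound – multiplier update – proximal algorithm.

## 1 Introduction

An augmented Lagrangian (AL) algorithm spends almost all its time on subproblems, while its multiplier update costs one vector operation. It is therefore tempting to improve the update with longer steps, momentum, or Newton-like formulas. This paper determines what such changes can achieve in the worst case on a convex quadratic program (QP), when the augmentation parameter is large.

The problem is
$$\min_x\ \tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad l\le Cx\le u,\tag{1.1}$$
where $Q\succeq0$ and $C$ is $m\times n$. Bounds may be infinite, equalities $l_i=u_i$ are allowed, and a solution is assumed to exist. As in [4], the constraints are written $y=Cx$, $y\in[l,u]$, and the equation is dualized. Let $\delta$ be the resulting convex dual function and $\mathcal S_D$ its set of minimizers.

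Delbos and Gilbert [4, proposition 4.3], who take $l<u$ for simplicity, show that for every $\beta>0$ there is an $L>0$ such that
$$\operatorname{dist}(\lambda,\mathcal S_D)\le L\|g\|\quad\text{whenever } g\in\partial\delta(\lambda)\text{ and }\operatorname{dist}(\lambda,\mathcal S_D)\le\beta.\tag{1.2}$$
They deduce [4, theorem 4.4] that, if the first multiplier is within $\beta$ of $\mathcal S_D$, the constraint values $g_k:=Cx_k-y_k$ satisfy
$$\|g_{k+1}\|\le\frac L{r_k}\|g_k\|\qquad(k\ge1),\tag{1.3}$$
where $r_k$ is the augmentation parameter. Their experiments suggest that (1.3) is tight for their algorithm, and they warn that another step-size may destroy it. Chiche and Gilbert [3] extend the analysis to infeasible problems.

The order $L/r$ goes back to the work of Rockafellar [9] and Luque [7] on the proximal algorithm. For monotone inclusions, the exact factors of Tao and Yuan [12] and of Gu and Yang [6] show that relaxation cannot lower the constant $1$ in front of $L/r$. For smooth convex problems, longer steps can help locally [1, section 2.3.1].

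The closest lower bound for arbitrary methods that we know is due to Drori and Taylor [5]. Applied to Moreau envelopes of $(1/L)$-strongly convex functions, it gives the rate $1-\sqrt{r/(r+L)}\sim L/(2r)$ for a fixed $r$. The classical quadratic examples give $L/(4r)$. These results leave the best constant under (1.2) between $1/2$ and $1$.

We show that, as $r/L\to\infty$, the best constant for the updates of section 2 is
$$c:=h(\pi/2),\qquad\text{where}\quad h'(\theta)=\sqrt{\sin^2\theta-h(\theta)^2},\quad h(0)=0.\tag{1.4}$$
Set $s:=\sqrt{1-c^2}$. Numerical integration gives $c\approx0.825$ and $s\approx0.565$. The proofs only use $3/4<c\le\sqrt3/2$.

The main result is the lower bound of theorem 4.1. It covers all deterministic updates that access $C$ only through the subproblems, keep the multipliers bounded, and keep $r_k$ between a positive constant and prescribed nondecreasing caps $\bar r_k\ge100L$. Over any finite horizon, such an update can be held to the factors $cL/(\bar r_k+25L)$ by a linear program of the form (1.1). The proof uses the resisting oracle idea of Nemirovsky and Yudin [8]. One of its two versions also uses the customary device of hidden orthogonal directions [2, 5]. The other works with three variables, whatever the horizon.

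Section 2 describes the admissible algorithms. Section 3 studies a plane curve attached to (1.4) and builds polyhedral functions from it. Section 4 proves the lower bound and then shows that the step-size $r_k+sL$ attains its constant. Section 5 discusses consequences and limits.

### Notation

The norm $\|\cdot\|$ is Euclidean, $a\cdot b$ is the scalar product, and $t_+:=\max(t,0)$. The conjugate of $\delta$ is $\delta^*$. Statements of [4] are numbered as in the research report.

## 2 AL algorithms with a general multiplier rule

The augmented Lagrangian is
$$\ell_r(x,y,\lambda)=\tfrac12x^\top Qx+q^\top x+\lambda\cdot(y-Cx)+\tfrac r2\|y-Cx\|^2 .$$

> **General AL algorithm.** For $k=0,1,2,\dots$
>
> 1. A *rule* chooses $\lambda_k\in\mathbb R^m$ and $r_k>0$.
> 2. Compute a minimizer $(x_{k+1},y_{k+1})$ of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ on $\mathbb R^n\times[l,u]$, and set $g_{k+1}=Cx_{k+1}-y_{k+1}$.

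Some comments make this precise.

1. A *reduced rule* is any deterministic function of $Q,q,l,u,L,\beta$ and of the following output of each earlier subproblem: $x_j$, $g_j$, and the rows of $C$ (with their indices) for which $y_j$ is at a bound. A *full rule* also receives the vectors $y_j$, hence the slacks of the inactive constraints. Neither kind has a limit on memory or computation.

2. The classical update $\lambda_{k+1}=\lambda_k-r_kg_{k+1}$ is a reduced rule. So are its variants with another step-size, momentum, quasi-Newton matrices, cutting-plane models, or Newton steps built on the active constraints. A line search on the augmented dual function is covered if each trial counts as an iteration.

3. We denote by $\mathcal P(L,\beta)$ the class of problems (1.1) that satisfy (1.2) and $\operatorname{dist}(0,\mathcal S_D)\le\beta$. This is the class on which rules are compared.

## 3 Convex analysis tools

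### 3.1 Duality and proximality

The dual function $\delta(\lambda)=-\inf\{\ell_0(x,y,\lambda):x\in\mathbb R^n,\ y\in[l,u]\}$ is convex and piecewise linear-quadratic [4, section 3.1]. So is $\delta^*$ [11, theorem 11.14]. Hence $\delta^*$ has a polyhedral domain and is Lipschitz on bounded parts of it. At each point of this domain, its subdifferential is nonempty and has the directional derivative as support function [11, proposition 10.21].

For any $\lambda_k$, step 2 computes a proximal point of $\delta$ [10]:
$$g_{k+1}\in\partial\delta(\lambda_k-r_kg_{k+1}).\tag{3.1}$$
Monotonicity gives $g_{k+1}\cdot(\lambda_k-\bar\lambda)\ge r_k\|g_{k+1}\|^2$ for every $\bar\lambda\in\mathcal S_D$. Therefore
$$r_k\|g_{k+1}\|\le\operatorname{dist}(\lambda_k,\mathcal S_D),\tag{3.2}$$
and a step along $-g_{k+1}$ with step-size in $[0,2r_k]$ does not increase the distance to $\bar\lambda$.

### 3.2 A plane curve

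Let $T(\theta)=(\sin\theta,\cos\theta)$ and $U(\theta)=(-\cos\theta,\sin\theta)$. These vectors are orthonormal, with $U'=T$ and $T'=-U$.

**Lemma 3.1** *Equation (1.4) has a unique solution on $[0,\pi/2]$. It has the following properties, in which $\Gamma=(X,Y):=hU+h'T$.*

*(i) $\Gamma(\theta)=\sin\theta\;T(\psi(\theta))$ with $0\le\psi(\theta)\le\theta$, and $\Gamma(\pi/2)=(s,c)$.*

*(ii) On $]0,\pi/2[$, $\Gamma'$ is a positive multiple of $T$. In particular, $X$ and $Y$ are strictly increasing.*

*(iii) $\frac12\|\Gamma\|^2\le X\le\|\Gamma\|^2$ and $\frac12\sin^2\theta\le h(\theta)\le c-s\cos\theta$.*

*(iv) $3/4<c\le\sqrt3/2$, so that $s<2/3$.*

PROOF. Replace the radicand in (1.4) by its positive part. The right-hand side is then continuous, bounded, nonnegative, and nonincreasing in $h\ge0$. This gives existence and uniqueness.

Since $h'\le\sin\theta$, we have $h\le1-\cos\theta\le\sin^2\theta$. Thus $h'>0$ on $]0,\pi/2[$. It follows that $h>0$, and then that $h<1-\cos\theta$, on $]0,\pi/2]$. The radicand is therefore positive on that interval, and we can write
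$$h=\sin\theta\sin\chi,\qquad h'=\sin\theta\cos\chi,\qquad0<\chi<\theta .$$
This gives (i) with $\psi=\theta-\chi$, as well as $s=\cos\chi(\pi/2)$.

Differentiating $h^2+h'^2=\sin^2\theta$ yields
$$\Gamma'=(h+h'')T=\frac{\cos\theta}{\cos\chi}\,T,$$
which proves (ii).

Both $X'$ and $h'$ are at least $\sin\theta\cos\theta$, and $X=\sin\theta\sin\psi\le\sin^2\theta$. Moreover $\chi'=1-\tan\chi\cot\theta>0$, so that $(h+s\cos\theta)'=\sin\theta\,(\cos\chi-s)\ge0$. This proves (iii).

Finally, $s=X(\pi/2)\ge1/2$ and
$$c\ge\int_0^{\pi/2}\sqrt{\sin^2\theta-(1-\cos\theta)^2}\,d\theta=2-\sqrt2\ln(1+\sqrt2)>\tfrac34 .\qquad\square$$

### 3.3 A family of polyhedral functions

We now place copies of $\Gamma$ at rapidly decreasing scales. Each copy will hide the smaller ones from one subproblem.

Fix $1/100\ge\tau_0\ge\dots\ge\tau_{N-1}>0$. Set $R_0=0.99$ and, for $0\le k<N$,
$$\alpha_k=\frac{\tau_kR_k}{1+23\tau_k},\qquad\gamma_k=(1+19\tau_k)\alpha_k,\qquad R_{k+1}=(c-\tau_k)\alpha_k.\tag{3.3}$$
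Since $c\le\sqrt3/2$, these definitions give
$$\alpha_j\le c\tau_k\alpha_k,\quad\gamma_j\le c\tau_k\gamma_k\quad(j>k),\qquad\sum_{j>k}R_j\le\frac{R_k}{100},\qquad\sum_{j\ge k+2}R_j\le\tau_k\alpha_k.\tag{3.4}$$
Fix also a uniform grid $\Theta$ of $[0,\pi/2]$, containing both endpoints, with mesh at most $\tau_{N-1}^2$.

A *configuration* in $\mathbb R^D$ consists of unit vectors $d_0,\dots,d_N$ and nonempty finite families $E_0,\dots,E_{N-1}$ of unit vectors, with $E_k\perp d_{k+1}$. It defines the points
$$p_0=0,\qquad p_{k+1}=p_k-R_kd_k\quad(0\le k\le N),$$
and finitely many affine functions $f_i(w)=a_i\cdot w-b_i$, called *pieces*. The *base piece* is $f_0(w)=p_{N+1}\cdot w$. The pieces of *level* $k<N$ are
$$\Big(p_{k+1}+\alpha_k\big[(X+5\tau_k)e+(Y-c)d_{k+1}\big]\Big)\cdot w-\alpha_k\gamma_k\big(X+\tfrac52\tau_k\big),\tag{3.5}$$
for $e\in E_k$ and $(X,Y)\in\Gamma(\Theta)$. By (3.4), $\|a_0\|\le0.9999$ and $\|a_i\|\le2$ for all $i$.

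The pieces with $(X,Y)=(s,c)$ are the *top pieces*. They do not involve $d_{k+1}$. Let $P_k$ consist of the pieces of levels less than $k$ and the top pieces of level $k$, and let $\varphi_k$ be their maximum. Then $P_k$ depends only on $d_0,\dots,d_k$ and $E_0,\dots,E_k$.

The first lemma will provide the error bound.

**Lemma 3.2** *Let $f_i$ be a piece of level $k$.*

*(i) If $\|w\|^2\le2\tau_k\gamma_k^2$ and $j\ge k+2$, then $f_i(w)\le p_j\cdot w-\frac12\tau_k\alpha_k\gamma_k$.*

*(ii) If $f_i(w)$ is the largest value of all the pieces at $w$, then $\|a_i-a_0\|<\|w\|$.*

PROOF. Drop the index $k$ from $\tau,\alpha,\gamma$, and put $d=d_{k+1}$ and $\omega=\|w\|/\gamma$. For $j\ge k+2$,
$$\frac{a_i-p_j}\alpha=Xe+Yd+v,\qquad v:=5\tau e-\tau d+\frac{p_{k+2}-p_j}\alpha .$$
By (3.4), $\|v\|\le7\tau$, $v\cdot e\le6\tau$, and $v\cdot d\le0$.

Write $\Gamma=(X,Y)$. Since $X\ge\frac12\|\Gamma\|^2$,
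$$\frac{f_i(w)-p_j\cdot w}{\alpha\gamma}\le\|\Gamma\|\omega-\tfrac12\|\Gamma\|^2+7\tau\omega-\tfrac52\tau\le\tfrac12\omega^2+7\tau\omega-\tfrac52\tau .$$
If $\omega^2\le2\tau$, then $7\omega\le1$ and the right-hand side is at most $-\tau/2$. This proves (i).

For (ii), take $j=N+1$. Since $f_i(w)\ge f_0(w)$, part (i) gives $\omega^2>2\tau$. Put $\xi=(e\cdot w,\,d\cdot w)/\gamma$, so that $\|\xi\|\le\omega$. The grid point defining $f_i$ maximizes
$$\theta\mapsto\Gamma(\theta)\cdot\big(\xi-(1,0)\big)$$
over $\Theta$. By lemma 3.1(ii), the derivative of this function has the sign of $T(\theta)\cdot\xi-\sin\theta$, which is negative when $\sin\theta>\omega$. Hence $\|\Gamma\|\le\omega+\tau^2\le(1+\tau/10)\omega$.

Using $0\le X\le\|\Gamma\|^2$ and $Y\ge0$, we obtain
$$\frac{\|a_i-a_0\|^2}{\alpha^2}\le(1+12\tau)\|\Gamma\|^2+49\tau^2\le(1+37\tau)\omega^2<(1+19\tau)^2\omega^2=\frac{\|w\|^2}{\alpha^2}.\qquad\square$$

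The second lemma shows that a proximal step is too long to meet the pieces outside $P_k$.

**Lemma 3.3** *There is a $\kappa>0$, depending only on the $\tau_j$ and $\Theta$, such that the following hold for $0\le k<N$.*

*(i) If $\|z-p_{k+1}\|\ge R_k$ and $0<r\le1/\tau_k$, the minimizer $w$ of*
$$\varphi_k(w)-z\cdot w+\tfrac r2\|w\|^2\tag{3.6}$$
*satisfies $\|w\|>(1+2\tau_k)\gamma_k$. This remains true if $E_k$ is replaced by the whole unit sphere in the definition of $\varphi_k$.*

*(ii) If $\|w\|\ge(1+2\tau_k)\gamma_k$, $\max_{e\in E_k}e\cdot w\ge(1-\tau_k)\|w\|$, and $d_{k+1}\cdot w=0$, then $f_i(w)\le\varphi_k(w)-\kappa$ for every piece outside $P_k$.*

PROOF. (i) Suppose that $\|w\|\le(1+2\tau_k)\gamma_k$. For $j<k$, (3.4) gives $\|w\|\le\tau_j\gamma_j$ and $\alpha_k\gamma_k\le\tau_j^2\alpha_j\gamma_j$. By lemma 3.2(i), each piece of level $j$ is at most $p_{k+1}\cdot w-50\alpha_k\gamma_k$ at $w$. Each top piece of level $k$ is at least $p_{k+1}\cdot w-3\alpha_k\gamma_k$ there.

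Thus only top pieces of level $k$ attain the maximum. By optimality, $z-rw$ is a convex combination of their slopes, so it lies within $\alpha_k$ of $p_{k+1}$. This leads to the contradiction
$$R_k\le\alpha_k+r\|w\|\le\frac{\alpha_k}{\tau_k}\big(1+22\tau_k+38\tau_k^2\big)<R_k .$$

(ii) Drop the index $k$ from $\tau,\alpha,\gamma$. Put $M=\max_{e\in E_k}e\cdot w$, so that $M\ge(1+\tau/2)\gamma$. The best top piece of level $k$ has the value
$$F=p_{k+1}\cdot w+\alpha\big[s(M-\gamma)+5\tau(M-\gamma/2)\big]\ge p_{k+1}\cdot w+2.4\,\tau\alpha\|w\| .$$
Since $d_{k+1}\cdot w=0$, a piece of level $k$ with $X<s$ is at most
$$F-\alpha(s-X)(M-\gamma)\le F-\tfrac12(s-X)\tau\alpha\gamma .$$
Here $s-X$ has a positive minimum over the finite grid.

The slope of a piece of level $j>k$ is within $(1+5\tau_j)\alpha_j\le\tau\alpha$ of $p_{j+1}$, hence within $2\tau\alpha$ of $p_{k+2}$. The slope $a_0$ is also within $2\tau\alpha$ of $p_{k+2}$. Since $b_i\ge0$ and $p_{k+2}\cdot w=p_{k+1}\cdot w$, all these pieces are at most
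$$p_{k+1}\cdot w+2\tau\alpha\|w\|\le F-0.4\,\tau\alpha\gamma .$$
Take for $\kappa$ the smallest of these margins over all $k$. $\square$

## 4 The limit of global linear convergence

### 4.1 The lower bound

**Theorem 4.1** *Let $L,\beta,B,r_{\min}>0$, $N\ge1$, and $100L\le\bar r_0\le\dots\le\bar r_{N-1}$. Set*
$$\beta_k:=\beta\prod_{j<k}\frac{cL}{\bar r_j+25L}.$$
*Consider a reduced or full rule that always chooses $\|\lambda_k\|\le B$ and $r_k\in[r_{\min},\bar r_k]$ for $k<N$. Then there is a problem in $\mathcal P(L,\beta)$, with $Q=0$, on which*
$$\operatorname{dist}(\lambda_k,\mathcal S_D)\ge0.98\,\beta_k\quad(0\le k\le N),\qquad\|g_{k+1}\|\ge\frac{0.98\,\beta_k}{\bar r_k+25L}\quad(0\le k<N).\tag{4.1}$$
*This problem has a unique dual solution and satisfies the error bound in (1.2) for every $\lambda$. It has $3$ variables if the rule is reduced, and $2N+3$ variables if the rule is full.*

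PROOF. In a linear program, multiply $q$ by $\beta$ and the bounds by $\beta/L$. Multipliers are then scaled by $\beta$, constraint values by $\beta/L$, and augmentation parameters by $L$. We may therefore assume that $L=\beta=1$.

Use section 3.3 with $\tau_k=1/\bar r_k$. The dimension $D$ and the sizes of the families $E_k$ are specified in the third and fourth stages and do not depend on the run. For these fixed values, the configurations form a compact set.

*First stage: the linear program.* Given a configuration and $\varepsilon>0$, consider the problem in $x=(w,t)\in\mathbb R^D\times\mathbb R$:
$$\min\ t\quad\text{subject to}\quad w=0,\qquad\frac{t-a_i\cdot w}\varepsilon\ge-\frac{b_i}\varepsilon\quad\text{for every piece }i.\tag{4.2}$$
Only its constraint matrix depends on the configuration. Its dual function is the conjugate of the value function $g\mapsto\min\{t:Cx-g\in[l,u]\}$. Writing $g=(w,\xi)$, we get
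$$\delta^*(w,\xi)=\max_i\big(f_i(w)+\varepsilon\xi_i\big).$$
Hence $g\in\partial\delta(\lambda)$ if and only if $\lambda$ is a convex combination of the vectors $A_i=(a_i,\varepsilon\mathbf e_i)$ whose indices attain this maximum. Here the $\mathbf e_i$ are the coordinate vectors.

Since $b_0=0<b_i$ for $i\ne0$, we have $\mathcal S_D=\{A_0\}$. Also $\|A_0\|\le1$ for small $\varepsilon$.

We claim that, for small $\varepsilon$ and every configuration, $\|A_i-A_0\|\le\|g\|$ whenever $i$ attains the maximum at $g$. Otherwise there are counterexamples with $\varepsilon\to0$ and a fixed $i\ne0$. Their vectors $g$ are bounded, because the $A_i$ are. Passing to a subsequence, we find a configuration and a point $w$ at which $f_i$ is maximal and $\|a_i-a_0\|\ge\|w\|$. This contradicts lemma 3.2(ii).

By convexity of the norm, the error bound holds everywhere with $L=1$. Thus (4.2) is in $\mathcal P(1,1)$.

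*Second stage: the subproblems.* Write $\lambda_k=(z,\mu)$ and $r=r_k$. Minimizing $\ell_r$ in $y$ leaves, up to a constant,
$$t-z\cdot w+\frac r2\|w\|^2+\frac r{2\varepsilon^2}\sum_i\Big(f_i(w)+\frac{\varepsilon\mu_i}r-t\Big)_+^2.\tag{4.3}$$
If the $i$th parenthesis is negative, then $y_i$ is not at its bound and $(Cx-y)_i=\mu_i/r$.

Restrict the sum in (4.3) to $P_k$. For fixed $w$, the optimal $t$ is the unique solution of $\sum_{i\in P_k}(\cdots)_+=\varepsilon^2/r$. Both this $t$ and its sum with the last term of (4.3) are within
$$\varepsilon':=(\varepsilon B+\varepsilon^2)/r_{\min}$$
of $\varphi_k(w)$. The restricted problem therefore has a unique solution $(w^\varepsilon,t^\varepsilon)$. If $w$ now denotes the minimizer of (3.6), strong convexity gives $r\|w^\varepsilon-w\|^2\le2\varepsilon'$.

Suppose that
$$\|w\|\ge(1+2\tau_k)\gamma_k\qquad\text{and}\qquad f_i(w)\le\varphi_k(w)-\kappa\quad(i\notin P_k).\tag{4.4}$$
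Then, for $i\notin P_k$,
$$f_i(w^\varepsilon)+\varepsilon\mu_i/r-t^\varepsilon\le-\kappa+4\|w^\varepsilon-w\|+2\varepsilon' .$$
We fix $\varepsilon$ before the run, so small that the first stage applies, that this bound is negative, and that $\|w^\varepsilon-w\|\le2\tau_k\gamma_k$ for all $k$.

Under (4.4), the pair $(w^\varepsilon,t^\varepsilon)$ is then also the unique minimizer of the complete function (4.3). All the constraints outside $P_k$ are inactive, and
$$\|g_{k+1}\|\ge\|w^\varepsilon\|\ge\gamma_k.\tag{4.5}$$
In particular, *the output given to a reduced rule is determined by $\lambda_k$, $r_k$, and $P_k$.*

We now build the configuration while the rule runs. Let $z_k$ be the first $D$ components of $\lambda_k$. We shall ensure (4.4) for $k<N$, together with
$$(z_k-p_{k+1})\cdot d_k\ge R_k\qquad(0\le k\le N).\tag{4.6}$$

*Third stage: reduced rules.* Take $D=2$ and $E_k=\{e_k\}$, and let $e_{-1}$ be any unit vector. Once $\lambda_k$ is chosen, take $d_k\perp e_{k-1}$, with its sign such that $(z_k-p_k)\cdot d_k\ge0$. This gives (4.6).

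If $k<N$, let $w$ minimize (3.6) for $z=z_k$ and $r=r_k$, with the whole unit circle in place of $E_k$. Lemma 3.3(i) gives $\|w\|>(1+2\tau_k)\gamma_k$. Set $e_k=w/\|w\|$.

At $w$, the norm and the linear function defined by $e_k$ have the same value and gradient. Hence $w$ also minimizes (3.6) for $E_k=\{e_k\}$. Since $d_{k+1}$ will be orthogonal to $e_k$, lemma 3.3(ii) gives (4.4), whatever the later choices are. The output computed from $P_k$ is thus the true output of the completed problem.

*Fourth stage: full rules.* Take $D=2N+2$. Once $\lambda_k$ is chosen, take $d_k$ orthogonal to $d_0,\dots,d_{k-1}$ and to $z_0,\dots,z_k$. Then (4.6) holds with equality.

Let $V_k$ be the span of $d_0,\dots,d_k$. Let $E_k$ be a finite set of unit vectors of $V_k$ such that $\max_{e\in E_k}e\cdot w\ge(1-\tau_k)\|w\|$ on $V_k$. Its coordinates in the basis $(d_j)$ are fixed in advance. Consequently, so are those of every $a_i$.

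Let $z'$ be the projection of $z_k$ onto $V_k$, and let $w'$ minimize (3.6) for $z=z'$. The slopes in $P_k$ lie in $V_k$, so $w'\in V_k$, and both parts of lemma 3.3 apply to $w'$. The minimizer for $z_k$ is $w=w'+(z_k-z')/r_k$. The added vector is orthogonal to $V_N$, so it changes the value of no piece and does not decrease the norm. This proves (4.4).

It remains to check that $y_{k+1}$ does not depend on later choices. Optimality in (4.3) shows that $w^\varepsilon$ lies in the span of $z_k$ and $V_k$. It is therefore orthogonal to $d_j$ for all $j>k$. Every product $a_i\cdot w^\varepsilon$ is thus already determined, and so are $Cx_{k+1}$ and $y_{k+1}$.

*Fifth stage: conclusion.* Since $2c\ge1+25\tau_k$,
$$\frac{R_{k+1}}{R_k}=\frac{c-\tau_k}{\bar r_k+23}\ge\frac c{\bar r_k+25},$$
so that $R_k\ge0.99\beta_k$. By (4.6) and (3.4),
$$\operatorname{dist}(\lambda_k,\mathcal S_D)\ge\|z_k-p_{N+1}\|\ge0.99R_k .$$
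By (4.5), $\|g_{k+1}\|\ge\alpha_k=R_k/(\bar r_k+23)$. These estimates give (4.1). $\square$

### 4.2 Locating the dual solutions from one subgradient

We now show that $c$ cannot be replaced by a larger constant in theorem 4.1. The error bound places $\mathcal S_D$ within $L\|g\|$ of a point with subgradient $g$. Convexity gives a better center. The dual solution need not be unique here.

**Proposition 4.2** *Let $g\in\partial\delta(p)$. Suppose that $\operatorname{dist}(\lambda,\mathcal S_D)\le L\|g'\|$ whenever $g'\in\partial\delta(\lambda)$ and $\|g'\|\le\|g\|$. Then*
$$\operatorname{dist}(p-sLg,\mathcal S_D)\le cL\|g\| .$$

PROOF. *First stage: reduction to a plane.* The case $g=0$ is clear. Otherwise, rescale so that $L=\|g\|=1$ and $\min\delta=0$. Let $\sigma$ be the support function of $\mathcal S_D$. Then $\delta^*(0)=0$ and $\delta^*\ge\sigma$. The hypothesis gives
$$\lambda\cdot e\le\sigma(e)+\|v\|\qquad\text{for }\lambda\in\partial\delta^*(v),\ \|v\|\le1,\ \|e\|=1.\tag{4.7}$$
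If $\sigma(e)<\infty$, the right derivative of $t\mapsto\delta^*(te)$ is therefore at most $\sigma(e)+t$ at every $t\in[0,1]$ of its domain. This domain is closed, so it contains $[0,1]$, and
$$\delta^*(te)\le t\sigma(e)+t^2/2\qquad(0\le t\le1).\tag{4.8}$$

By monotonicity, $p\cdot g-\sigma(g)\ge0$. Suppose first that this number is at least $s$, and let $\bar\lambda$ be the projection of $p$ onto $\mathcal S_D$. Then $\|p-\bar\lambda\|\le1$ and $(p-\bar\lambda)\cdot g\ge s$. Hence $\|p-sg-\bar\lambda\|^2\le1-s^2=c^2$, as required.

Assume from now on that $p\cdot g-\sigma(g)<s$. It suffices to prove that
$$(p-sg)\cdot d-\sigma(d)\le c\tag{4.9}$$
for every unit vector $d$ with $\sigma(d)<\infty$. For $d=g$ the left-hand side is negative. For $d=-g$ it is at most $s<c$, because $\sigma(-g)\ge-\sigma(g)$.

Otherwise, choose coordinates in the plane of $g$ and $d$ such that $g=(1,0)$ and $d=T(\omega)$, with $|\omega|<\pi/2$. Translate the multiplier space so that $\sigma(g)=\sigma(d)=0$. Then the coordinates $(p^1,p^2)$ of the projection of $p$ onto this plane satisfy $p^1<s$. Moreover $\delta^*(g)\ge0$, and sublinearity gives $\sigma(T(\theta))\le0$ for $\theta\in[\omega,\pi/2]$.

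*Second stage: a differential inequality.* Put $K=1/\cos\omega_+$. For $\theta\in[\omega_+,\pi/2[$, define
$$v(\theta)=\sin\theta\;T(\theta)=g+\cos\theta\;U(\theta),\qquad H(\theta)=\frac{\delta^*(v(\theta))-\delta^*(g)}{\cos\theta}.$$
By (4.8), the curve $v$ lies in the domain of $\delta^*$, so $H$ is locally Lipschitz. By (4.8) and lemma 3.1(iii), $H(\omega_+)\le Kh(\omega_+)$.

Let $\theta>\omega_+$ be a point where $H$ is differentiable, and let $\lambda\in\partial\delta^*(v(\theta))$. The subgradient inequality between $v(\theta)$ and $g$ gives $\lambda\cdot U\ge H$. The function $\delta^*(v(\cdot))-\lambda\cdot v(\cdot)$ is minimal at $\theta$, and $v'=\cos\theta\,T-\sin\theta\,U$. Therefore
$$H'=\lambda\cdot T-(\lambda\cdot U-H)\tan\theta\le\lambda\cdot T.\tag{4.10}$$

Set $\zeta=\max(\psi(\theta),\omega_+)\in[\omega_+,\theta]$. Since $0\le\zeta-\psi\le\omega_+$, (4.7) and lemma 3.1(i) give
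$$\lambda\cdot T(\zeta)\le\sin\theta\le K\,\Gamma(\theta)\cdot T(\zeta).$$
Expanding $T(\zeta)$ in the basis $U(\theta),T(\theta)$ turns this into
$$\sin(\theta-\zeta)\,(\lambda\cdot U-Kh)+\cos(\theta-\zeta)\,(\lambda\cdot T-Kh')\le0 .$$
If $H\ge Kh$ at $\theta$, the first term is nonnegative. Since $\cos(\theta-\zeta)>0$, (4.10) then yields $H'\le Kh'$. Thus $(H-Kh)_+$ is nonincreasing, and $H\le Kh$ throughout.

*Third stage: conclusion.* Since $p\in\partial\delta^*(g)$, we have $p\cdot U\le H$. By continuity,
$$p\cdot U(\theta)\le Kh(\theta)\qquad\text{on }[\omega_+,\pi/2].$$
If $\omega\le0$, then $K=1$ and $d=U(\theta)$ for $\theta=\pi/2+\omega$. The left-hand side of (4.9) is at most $h(\theta)+s\cos\theta\le c$.

If $\omega>0$, the choice $\theta=\pi/2$ gives $p^2\le c/\cos\omega$. The left-hand side of (4.9) is then $(p^1-s)\sin\omega+p^2\cos\omega\le c$. $\square$

### 4.3 A step-size that attains the constant

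The second part of the next theorem removes the need to know $L$ in the step-size. It adapts the running lower estimate of $L$ proposed in [4, section 5.3].

**Theorem 4.3** *Assume (1.2), $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$, and $r_k>L$ for all $k$. Update the multiplier by*
$$\lambda_{k+1}=\lambda_k-(r_k+sL_k)\,g_{k+1},\tag{4.11}$$
*and stop if the constraint value vanishes.*

*(i) If $L_k=L$ for all $k$, then*
$$\operatorname{dist}(\lambda_{k+1},\mathcal S_D)\le\frac{cL}{r_k}\operatorname{dist}(\lambda_k,\mathcal S_D)\quad(k\ge0),\qquad\|g_{k+1}\|\le\frac{cL}{r_k}\|g_k\|\quad(k\ge1).$$

*(ii) If $L_0=0$ and*
$$L_k=\max\Big(L_{k-1},\ r_k\frac{\|g_{k+1}\|}{\|g_k\|}+(1-c)L_{k-1}\Big)\qquad(k\ge1),$$
*then (1.3) still holds, and*
$$\|g_{k+1}\|\le\exp(1/3)\,\|g_1\|\prod_{j=1}^k\frac{cL}{r_j}.$$

PROOF. We first show that the error bound holds for every pair $g'\in\partial\delta(\lambda)$ with $\|g'\|<\beta/L$. The proximal point of $\lambda$ with parameter $t$ moves continuously from $\lambda$ to $\mathcal S_D$ as $t$ goes from $0$ to $\infty$. By monotonicity, it always has a subgradient of norm at most $\|g'\|$. If $\lambda$ were farther than $\beta$ from $\mathcal S_D$, this path would contain a point at distance exactly $\beta$. Then (1.2) would give $\beta\le L\|g'\|$, a contradiction.

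Suppose now that $\operatorname{dist}(\lambda_k,\mathcal S_D)\le\beta$ and $0\le L_k\le L$. By (3.2), $\|g_{k+1}\|<\beta/L$. By (3.1), both the error bound and proposition 4.2 apply at $p=\lambda_k-r_kg_{k+1}$. The point $\lambda_{k+1}$ lies between $p$ and $p-sLg_{k+1}$, so convexity of the distance gives
$$\operatorname{dist}(\lambda_{k+1},\mathcal S_D)\le\big(L-(1-c)L_k\big)\|g_{k+1}\|<\beta.\tag{4.12}$$
Together with (3.2), this proves (i) by induction.

For (ii), put $\rho_k=r_k\|g_{k+1}\|/\|g_k\|$. By induction, (4.12) and (3.2) give $\rho_k\le L-(1-c)L_{k-1}$ and hence $L_k\le L$. This proves (1.3). The definition of $L_k$ and $c>3/4$ also give
$$\rho_k\le cL_k+(1-c)(L_k-L_{k-1})\le cL\exp\Big(\frac{L_k-L_{k-1}}{3L}\Big).$$
Multiplying these inequalities completes the proof. $\square$

With $\lambda_0=0$, (4.11) is a reduced rule. Its step-size is less than $2r_k$, so it keeps $\|\lambda_k\|\le2\beta$ on $\mathcal P(L,\beta)$. Theorem 4.1 therefore applies to it.

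## 5 Discussion

**Fixed parameter.** For a fixed $r\ge100L$, the best linear rate that a rule with bounded multipliers can guarantee on $\mathcal P(L,\beta)$ lies between
$$\frac{cL}{r+25L}\qquad\text{and}\qquad\frac{cL}r .$$
Thus the factor $L/r$ in (1.3) can be replaced by $cL/r$. For $c'<c$ and large $r/L$, it cannot be replaced by $c'L/r$: since $\|g_1\|\le(B+\beta)/r$, this would contradict (4.1) for large $N$.

The gain is real, since the classical update has the exact factor $L/(r+L)$ on $\min\{\frac L2x^2:x=0\}$. It is also small. The classical update with parameter $(r+25L)/c$ already guarantees the rate below which no admissible rule with parameter $r$ can go. For large $r$, the best update is therefore worth, in the worst case, an increase of about 21% in the augmentation parameter.

**Growing parameters.** Take $\lambda_0=0$ and $r_k=\bar r_k$. The upper bounds from theorem 4.3(i) and (3.2) exceed the lower bounds (4.1) by a factor of at most
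$$\frac1{0.98}\exp\Big(25L\sum_k\frac1{\bar r_k}\Big).$$
If $\bar r_k\ge2^k\,100L$, this factor is less than $1.7$. The optimal worst-case constraint norm is then known within a factor $1.7$ after any number of iterations.

**Limits.** The hard instance depends on the rule and on the horizon, and its inequality rows have large norms. The bound concerns the multipliers and the constraint norm produced by the subproblems. It says nothing about methods that read the whole matrix $C$, and it does not cover randomized rules or unbounded multipliers. The numbers $100$ and $25$ have not been optimized, and the exact optimal rate for a finite ratio $r/L$ is not determined here.
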